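# Distributional Effects with Measurement Error and Discrete Covariates: Three Values Suffice under a Monotone Slope and a Smooth Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing identification results for linear quantile regression with a classically mismeasured outcome require a continuously distributed covariate. This paper shows that three values of one covariate, holding the others fixed, are enough. We assume that the latent outcome has a finite endpoint at which its quantile function is smooth after a power transformation, and that the coefficient on the covariate is strictly monotone with nonzero derivative there. The error distribution is unrestricted and is identified together with all the coefficients, up to location. More generally, on every finite design with more cells than coefficients, a generic smooth model with a finite endpoint of known order is identified for every error distribution. On a saturated design this fails for every smooth model that is unbounded above. The endpoint condition can be dropped if the latent outcome has finite variance, the slope is known to be strictly monotone, and the error belongs to a family such as the normal or Laplace with unknown scale. When an outcome and a treatment are both measured with independent errors, these results identify their joint distribution. We also give a consistent estimator that specifies neither the error distributions nor the copula.

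## 1 Introduction

Many economic variables are observed once, and with error. Intergenerational mobility is a leading case: the objects of interest are the permanent incomes of parents and children, while surveys record annual incomes (Solon 1992). Transition matrices and rank-rank correlations depend on the whole joint distribution of the permanent incomes, so corrections designed for linear regression do not recover them.

Callaway, Li, Murtazashvili and Tsyawo (2021, henceforth CLMT) recover this distribution without instruments or repeated measurements. They model each latent variable by a linear quantile regression (QR) and apply the identification theorem of Hausman, Liu, Luo and Palmer (2021, henceforth HLLP) to each equation. That theorem needs a covariate with a density on an open set. The covariates in earnings equations, however, are usually years of age, years of schooling and group indicators. When they are discrete, the theorem does not say whether the data can separate the latent distribution from the error.

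The gap is substantive. Linear QR is a random coefficients model, and each covariate value reveals one projection of the coefficient distribution. Infinitely many projections can determine that distribution, but finitely many generally cannot. With finitely many values, identification has to come from the fact that all the coefficients are driven by a single rank.

We show that it does. Our main result, Theorem 1, is that **three values of one covariate identify the whole coefficient process and the error distribution, up to location**. We require a finite and smooth endpoint for the latent outcome, and a strictly monotone coefficient on that covariate with nonzero derivative at the endpoint. The error may be discrete, have no moments, or have a characteristic function with zeros. Theorems 2 and 3 treat general designs and show that, for generic smooth models with such an endpoint, what matters is whether there are more cells than coefficients. Theorem 4 covers finite-variance outcomes without an endpoint when the slope is known to be strictly monotone and the candidate error distributions are ordered by convolution.

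The idea behind Theorem 1 is as follows. Two explanations of the same data must differ by one convolution operator, common to all cells. Near the endpoint, such an operator first changes some $m$-th Taylor coefficient of the quantile function, $m\ge2$. The change is proportional to $q(x)^m$, where $q(x)$ is the initial slope of the quantile function in cell $x$. Linear QR requires the change to be affine in $x$. But $q(x)$ is affine, so $q(x)^m$ is strictly convex, and three points detect this. A functional inequality excludes changes that vanish to every order, and a continuation argument carries the conclusion to all quantiles.

### Related Work

The closest results are Theorem 1 of HLLP and its two-sided extension by CLMT. Besides the continuous covariate, they assume a smooth error density with exponential moments, and CLMT assume nonvanishing characteristic functions. Theorem 1 and Corollary 1 below need none of these conditions. Both papers assume bounded coefficient functions, which already gives a finite endpoint. We allow the other tail to be unbounded, but we ask for more at the endpoint than their two derivatives. Su (2026) extends HLLP to endogenous regressors and retains the continuous covariate.

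For general random coefficients, Gaillac and Gautier (2021) identify the distribution from countably infinite supports, and Hermann and Holzmann (2025) identify means and covariances from three points per regressor. Gassiat, Le Corff and Lehéricy (2022) identify a light-tailed multivariate signal under unknown noise by using dependence between its components. Our argument applies to a scalar signal and permits a heavy tail. D'Haultfœuille and Février (2015) also exploit support boundaries, in mixture models with several measurements. Li and Vuong (1998) use repeated measurements.

Several of our tools are borrowed. Eliminating a common unknown factor by cross-convolution is standard in blind channel identification (Xu, Liu, Tong and Kailath 1995). Lemma 3 is an elementary fact about equations of pantograph type (see Kato and McLeod 1971). Theorem 4 uses the characterization of comonotonicity through the distribution of a sum (Cheung 2010). Our second-step criterion adapts that of Gassiat et al. (2022).

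### Organization of the paper

Section 2 introduces the parameters of interest and Section 3 contains the identification results. Section 4 describes the estimator, Section 5 establishes its consistency, and Section 6 concludes. Proofs are in the appendices.

## 2 Parameters of Interest

### Notation

The latent outcome and treatment are $Y^*$ and $T^*$. The covariate vector $X\in\mathbb R^K$ is correctly measured and has first component 1. Its support $\mathcal X$ spans $\mathbb R^K$. A prime denotes transposition and a dot denotes a derivative. We write $*$ for convolution, $\delta_d$ for the point mass at $d$, and $e_1$ for the first unit vector.

Following CLMT, we consider two groups of functionals of $F_{Y^*T^*|X}$. *Conditional distribution-type parameters* derive from $F_{Y^*|T^*X}$. An example is the poverty rate of children as a function of parental income. *Copula-type parameters* derive from the unconditional copula $C$ of $(Y^*,T^*)$. They include transition matrices and the rank-rank correlation $\rho_S=12\iint C(r,s)\,dr\,ds-3$.

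## 3 Identification

**Assumption 1 (Measurement Error).** (i) $Y=Y^*+U_Y$ and $T=T^*+U_T$. (ii) $(U_Y,U_T)$ is independent of $(Y^*,T^*,X)$. (iii) $U_Y$ and $U_T$ are independent.

**Assumption 2 (Quantile Regression).** $Y^*=X'\beta_Y(V_Y)$, where $V_Y\mid X$ is uniform on $(0,1)$ and $\tau\mapsto x'\beta_Y(\tau)$ is nondecreasing for every $x\in\mathcal X$. The same holds for $T^*$ with $\beta_T$ and $V_T$.

These are the first two assumptions of CLMT, and we maintain them throughout. Until Section 3.4 we study one equation and drop the subscript.

Let $\mu_x$ be the law of $x'\beta(V)$ and $\nu$ the law of $U$. Two structures $(\beta,\nu)$ and $(\tilde\beta,\tilde\nu)$ are *observationally equivalent* if

$$
\mu_x*\nu=\tilde\mu_x*\tilde\nu\qquad\text{for all }x\in\mathcal X. \tag{1}
$$

Both sides are weakly continuous in $x$, so (1) is the same as equality of the laws of $(Y,X)$. Every structure is equivalent to its *shifts* $(\beta+de_1,\nu*\delta_{-d})$. A location normalization on $U$, such as a zero mean or median, removes this ambiguity.

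We say that $\beta$ is **identified in a class $\mathcal C$** if, for every probability measure $\nu$, the only structures $(\tilde\beta,\tilde\nu)$ with $\tilde\beta\in\mathcal C$ that satisfy (1) are shifts of $(\beta,\nu)$. This definition restricts neither $\nu$ nor $\tilde\nu$.

### 3.1 Three Covariate Values

**Assumption 3 (Smooth Endpoint).** For every $x\in\mathcal X$, the function $\tau\mapsto x'\beta(\tau)$ is continuous and strictly increasing. For some $\alpha>0$, the function $b(s)=\beta(s^\alpha)$ extends to a $C^\infty$ function on some interval $[0,\varepsilon)$, and $x'\dot b(0)>0$ for every $x\in\mathcal X$.

Let $\mathcal B_\alpha$ be the class of such $\beta$ for a given $\alpha$, and let $\mathcal B=\bigcup_\alpha\mathcal B_\alpha$. Let $\mathcal B_\alpha^\infty$ be the subclass of $\mathcal B_\alpha$ in which $b$ is $C^\infty$ on all of $[0,1)$, with $x'\dot b>0$ there for every $x\in\mathcal X$.

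Assumption 3 says that, at distance $y$ from its lower endpoint, the latent distribution function is $y^\alpha$ times a smooth positive function. The case $\alpha=1$ includes uniform, exponential, Pareto and truncated normal shapes. Gamma and beta shapes give any $\alpha>0$. Neither the endpoint nor its dependence on $x$ is known. To use an upper endpoint, replace $Y$ by $-Y$.

**Theorem 1.** *Suppose that $\mathcal X$ contains three points that differ only in their $k$-th coordinate. Let $\beta\in\mathcal B$, with $\beta_k$ strictly monotone and $\dot b_k(0)\ne0$. Then $\beta$ is identified in $\mathcal B$.*

The competing structure need not have a monotone coefficient or the same $\alpha$. The other covariates may be of any type, and their coefficients are identified too.

The proof uses monotonicity only through two consequences: $b_k(s)\neq b_k(0)$ for $s\in(0,1)$, and $b_k(s)$ does not tend to $b_k(0)$ as $s\uparrow1$. Many U-shaped and hump-shaped coefficients are therefore also covered.

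### 3.2 General Designs

A *linear relation* consists of distinct points $x_1,\dots,x_J\in\mathcal X$ and nonzero weights $w_j$ with $\sum_jw_jx_j=0$. Necessarily $J\ge3$. A relation exists exactly when $\mathcal X$ has more than $K$ points, that is, when the design is not saturated. Given a relation and $\beta\in\mathcal B_\alpha$, put

$$
h_j(s)=x_j'\big(b(s)-b(0)\big),\qquad q_j=\dot h_j(0)>0 .
$$

Thus $h_j(s)$ is the distance from the endpoint to the $s^\alpha$-quantile in cell $j$.

**Assumption 4 (Heterogeneity along a Relation).**

(i) $\sum_jw_jq_j^m\neq0$ for every integer $m\ge2$, and exactly one index maximizes $q_j$.

(ii) The limits $h_j(1-)$ are not all equal to the same finite number.

(iii) One of the following holds.

- (a) For each $s\in(0,1)$, exactly one index maximizes $h_j(s)$.
- (b) $\beta\in\mathcal B^\infty_\alpha$. For each $s\in(0,1)$, among the indices that maximize $h_j(s)$, exactly one maximizes $\dot h_j(s)$. There is no $s\in(0,1)$ at which both $h_j(s)$ and $\dot h_j(s)/q_j^\alpha$ are constant in $j$.

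**Theorem 2.** *Let $\beta\in\mathcal B_\alpha$ satisfy Assumption 4 for some linear relation. Then $\beta$ is identified in $\mathcal B_\alpha$ under (iii)(a), and in $\mathcal B_\alpha^\infty$ under (iii)(b). If also*

$$
\textstyle\sum_jw_jq_j^p\ne0\qquad\text{for all real }p>0,\ p\ne1, \tag{2}
$$

*then each class can be replaced by its union over all exponents.*

**Example 1 (Two Binary Covariates).** Let $X=(1,X_2,X_3)'$ take all four values with $X_2,X_3\in\{0,1\}$. Suppose that $\beta\in\mathcal B$ and that both slopes are strictly monotone, with $u=\dot b_2(0)\ne0$ and $v=\dot b_3(0)\neq0$. The double difference across cells is a linear relation, and

$$
\sum_jw_jq_j^p=p(p-1)\int_0^u\!\!\int_0^v(\dot b_1(0)+s+t)^{p-2}\,dt\,ds .
$$

This gives (2). One fixed cell uniquely maximizes $q_j$ and every $h_j(s)$, and (ii) holds by monotonicity. Hence $\beta$ is identified in $\mathcal B$.

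**Example 2 (A Periodic Exception).** Let $\mathcal X\subset\{1\}\times[0,1]$ and $0<\epsilon<1/(2\pi)$. Take

$$
\beta(\tau)=(2\tau,\ \epsilon\sin4\pi\tau)',\qquad \tilde\beta(\tau)=(\tau,\ \epsilon\sin2\pi\tau)' .
$$

Both belong to $\mathcal B_1^\infty$, and $\mu_x=\tilde\mu_x*\frac12(\delta_0+\delta_1)$ for every $x$. Neither is identified, even with a continuous covariate. A nonconstant slope is therefore not enough.

The next result shows that such exceptions are rare and that the existence of a relation is essential.

**Theorem 3.** *Let $\mathcal X$ be finite, fix $\alpha>0$, and let $G=\{\gamma\in\mathbb R^K:x'\gamma>0\text{ for all }x\in\mathcal X\}$.*

*(a) Suppose that $|\mathcal X|>K$, and take any $\beta\in\mathcal B_\alpha^\infty$. For Lebesgue-almost every $\gamma\in G$, and all but countably many $\eta>0$, the coefficient function*

$$
\tau\mapsto\beta(\tau)+\gamma\,\tau^{1/\alpha}+\eta\,\tau^{2/\alpha}e_1
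$$

*is identified in $\mathcal B_\alpha^\infty$.*

*(b) Suppose that $|\mathcal X|=K$. Then no $\beta\in\mathcal B_\alpha$ is identified in $\mathcal B_\alpha$. Moreover, no $\beta\in\mathcal B_\alpha^\infty$ with $x'\beta(1-)=\infty$ for all $x\in\mathcal X$ is identified in $\mathcal B_\alpha^\infty$.*

The set $G$ is an open cone containing $e_1$, so the perturbations in (a) can be arbitrarily small. This is the sense in which we use the word *generic*. No monotonicity of the slopes is needed in (a). Part (b) with $K=2$ shows that "three" cannot be replaced by "two" in Theorem 1.

### 3.3 Outcomes without an Endpoint

Call a family $\mathcal N$ of error laws *ordered* if two conditions hold. Its characteristic functions have no real zeros. For any two members, one is the convolution of the other with a probability measure.

Every scale family generated by a self-decomposable law is ordered. Examples are the normal, Laplace, logistic, stable and Student $t$ laws, with any shape parameter held fixed (Steutel and van Harn 2004, Chapter V).

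**Theorem 4.** *Suppose that $\mathcal X$ contains three points that differ only in their $k$-th coordinate, and let $\mathcal N$ be ordered. Consider all structures with $\nu\in\mathcal N$, $\beta$ square integrable and $\beta_k$ strictly monotone. Any two of them that are observationally equivalent differ by a shift, for almost every $\tau$.*

No smoothness or support condition is needed here.

### 3.4 Identifying Parameters of Interest

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that the locations of the errors are normalized. Suppose that each of the two equations satisfies the hypotheses of Theorem 1, 2 or 4, and that the model for that equation is the class named in that theorem. Then $F_{Y^*T^*|X}$ is identified, and hence so are the parameters in Section 2.*

The conditional copula is unrestricted and may vary with $x$. The copula-type parameters do not depend on the location normalization.

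**Remark 1 (Life-Cycle Measurement Error).** Following Haider and Solon (2006), suppose that $Y=\lambda_Y(A)Y^*+U_Y$ and $T=\lambda_T(A)T^*+U_T$. Here $A$ is the part of $X$ that records the ages at measurement, and the loadings are positive and unknown. Let Assumption 1(ii)–(iii) hold only conditionally on $A$, so that the error laws may change arbitrarily with age. Age is then unsuitable as the identifying covariate.

Fix an age cell and absorb $A$ into the intercept. The hypotheses of Theorem 1 are invariant to positive rescaling. If a covariate such as three-level parental education satisfies them within the cell, in both equations, then Corollary 1 applies to the rescaled incomes. This identifies the copula of $(Y^*,T^*)$ given $X$ in that cell. Unconditional ranks additionally require normalizations that link the age cells.

## 4 Estimation

**Assumption 5 (Sampling and Parameter Space).** The data are $n$ i.i.d. draws of $(Y,T,X)$, the set $\mathcal X$ is finite, and both errors have mean zero. For $\ell\in\{Y,T\}$, $\beta_\ell$ belongs to a known set $\Theta_\ell$ that is compact in $L^1((0,1);\mathbb R^K)$. The set $\Theta_\ell$ is contained in a class in which $\beta_\ell$ is identified by Theorem 1 or 2.

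For example, $\Theta_\ell$ can be defined by fixing $\alpha$, bounding $b$ and each of its derivatives on $[0,1]$, and bounding $x'\dot b$ away from zero.

Let $\hat\phi_x(s,t)$ be the empirical characteristic function of $(Y,T)$ in cell $x$, and let $\bar Y_x$ be the cell mean of $Y$. Put $\psi_x(s;\beta)=\int_0^1e^{\mathrm isx'\beta(\tau)}d\tau$. All minimizations below need only be accurate to $o(1)$.

### 4.1 Step 1: Estimating Conditional Quantiles

Let $\hat\beta_Y$ minimize over $\Theta_Y$ the criterion

$$
\sum_{x,z\in\mathcal X}\int_{-1}^1\big|\hat\phi_x(s,0)\psi_z(s;\beta)-\hat\phi_z(s,0)\psi_x(s;\beta)\big|^2ds+\sum_{x\in\mathcal X}\Big(\bar Y_x-x'\!\int_0^1\!\beta\Big)^2 .
$$

Define $\hat\beta_T$ in the same way. The error distribution does not appear in the criterion.

### 4.2 Step 2: Estimating the Copula

For a copula $D$, let

$$
\hat\chi_x(s,t;D)=\int e^{\mathrm isx'\hat\beta_Y(u)+\mathrm itx'\hat\beta_T(v)}\,dD(u,v).
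$$

Let $\hat C_x$ minimize over all copulas $D$ the convex criterion

$$
\int_{[-1,1]^2}\big|\hat\phi_x(s,t)\psi_x(s;\hat\beta_Y)\psi_x(t;\hat\beta_T)-\hat\phi_x(s,0)\hat\phi_x(0,t)\hat\chi_x(s,t;D)\big|^2ds\,dt .
$$

### 4.3 Step 3: Estimating Parameters of Interest

In each cell, take the law of $(x'\hat\beta_Y(V_1),x'\hat\beta_T(V_2))$ with $(V_1,V_2)\sim\hat C_x$. Mix these laws using the sample cell frequencies, and let $\hat C$ be the copula of the mixture. Transition matrices and $\rho_S$ are estimated by plugging in $\hat C$.

## 5 Consistency

Let $C_x$ be the copula of $(Y^*,T^*)$ given $X=x$.

**Theorem 5.** *Under Assumptions 1, 2 and 5, the following hold almost surely: $\hat\beta_Y\to\beta_Y$ and $\hat\beta_T\to\beta_T$ in $L^1$; $\hat C_x\to C_x$ uniformly for each $x$; and $\hat C\to C$ uniformly. In particular, the estimated transition matrix and rank-rank correlation are consistent.*

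## 6 Conclusion

A continuous covariate is not needed to correct quantile regression for measurement error in the outcome. Given a smooth endpoint and suitable heterogeneity in the slopes, one linear relation among the covariate values suffices, whatever the error distribution.

Two questions remain open. We do not know whether finitely many values suffice when both latent tails are unbounded and the error is also unrestricted. We also give no rates of convergence or inference procedure. Since the main argument starts from an endpoint, estimation may be imprecise when the error distribution is very smooth.

## Appendix A. Proofs of Results in Section 3

For functions on $[0,\infty)$, write $(f*g)(y)=\int_0^yf(y-u)g(u)\,du$. A function is *flat* at $0$ if it is $O(y^N)$ as $y\downarrow0$ for every $N$. The letter $B$ denotes a finite constant that may change from line to line. Lemmas 1–3 are in Appendix C.

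### Proof of Theorem 2

Let $(\tilde\beta,\tilde\nu)$ satisfy (1), with $\tilde\beta$ in the relevant class and with exponent $\tilde\alpha$. Write $\mu_j=\mu_{x_j}$, and use tildes for all objects defined from $\tilde\beta$.

**Step 1: Eliminating the errors.** By (1),

$$
(\mu_i*\tilde\mu_j-\tilde\mu_i*\mu_j)*\nu*\tilde\nu=0 .
$$

The characteristic function of $\nu*\tilde\nu$ is nonzero near the origin, and the signed measure in parentheses is carried by a half-line. Lemma 1 gives

$$
\mu_i*\tilde\mu_j=\tilde\mu_i*\mu_j\qquad\text{for all }i,j. \tag{A1}
$$

Lower endpoints add under convolution of probability measures. Hence $d=x_j'\tilde b(0)-x_j'b(0)$ does not depend on $j$.

Let $F_j$ and $\tilde F_j$ be the distribution functions of $\mu_j$ and $\tilde\mu_j$ after each is translated to have lower endpoint $0$. Then (A1) becomes

$$
F_i*\tilde F_j=\tilde F_i*F_j\qquad\text{on }[0,\infty). \tag{A2}
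$$

Each $F_j$ is continuous, is strictly increasing on $[0,L_j)$ with $L_j=h_j(1-)$, and satisfies $F_j(h_j(s))=s^\alpha$. Inverting $h_j$ near $0$ gives $F_j(y)=y^\alpha g_j(y)$, where $g_j$ is smooth near $0$ and $g_j(0)=p_j:=q_j^{-\alpha}$. The same statements hold with tildes.

**Step 2: Matching the leading terms.** As $y\downarrow0$, the two sides of (A2) are asymptotic to the same multiple of $y^{\alpha+\tilde\alpha+1}$ times $p_i\tilde p_j$ and $\tilde p_ip_j$, respectively. Hence $\tilde p_j=cp_j$ for some $c>0$ that does not depend on $j$.

It follows that $\tilde q_j$ is proportional to $q_j^{\alpha/\tilde\alpha}$. Since $\sum_jw_j\tilde q_j=0$, condition (2) forces $\tilde\alpha=\alpha$. When (2) is not assumed, $\tilde\alpha=\alpha$ by the definition of the class.

Define

$$
\bar F_j=\tilde F_j/c,\qquad \bar h_j(s)=\tilde h_j(c^{1/\alpha}s),\qquad \Delta_j=(\bar F_j-F_j)/p_j,\qquad S=\min(1,c^{-1/\alpha}).
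$$

Then $\bar F_j(\bar h_j(s))=s^\alpha$ for $0\le s<S$, and $\bar h_j$ has derivative $q_j$ at $0$. Both structures are linear in $x$, so

$$
\sum_jw_j\big(h_j(s)-\bar h_j(s)\big)=0,\qquad0\le s<S. \tag{A3}
$$

Subtracting $F_i*F_j$ from (A2), after dividing it by $c$, gives

$$
(F_i/p_i)*\Delta_j=(F_j/p_j)*\Delta_i. \tag{A4}
$$

We will show that every $\Delta_j$ vanishes identically.

**Step 3: The discrepancies agree to first order.** Suppose that all $\Delta_j$ vanish on $[0,y_0]$, where $y_0\ge0$. This always holds for $y_0=0$. Put

$$
\Delta^0_j(y)=\Delta_j(y_0+y),\qquad M_j(y)=\sup_{[0,y]}|\Delta_j^0|,\qquad M=\max_jM_j .
$$

Equation (A4) also holds with $\Delta^0$ in place of $\Delta$. By Lemma 2, there are continuous functions $r_j$ such that $F_j/p_j=y^\alpha+y^\alpha*r_j$ near $0$, and convolution with $y^\alpha$ can be cancelled. Thus, near $0$,

$$
\Delta_j^0+r_i*\Delta^0_j=\Delta^0_i+r_j*\Delta^0_i .
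$$

For all $i,j$ and all small $y$, we obtain

$$
|\Delta^0_j(y)-\Delta^0_i(y)|\le By\,M(y),\qquad\text{and hence}\qquad M(y)\le2M_i(y). \tag{A5}
$$

The second inequality follows from $M(y)\le M_i(y)+ByM(y)$.

**Step 4: The discrepancies vanish near the endpoint.** Take $y_0=0$, and let $\bar f_j$ be the derivative of $\bar F_j$. For small $s>0$, the mean value theorem gives

$$
p_j\Delta_j(h_j(s))=\bar F_j(h_j(s))-\bar F_j(\bar h_j(s))=\bar f_j(\xi_j)\big(h_j(s)-\bar h_j(s)\big), \tag{A6}
$$

with $\xi_j$ between $h_j(s)$ and $\bar h_j(s)$. As $s\downarrow0$, we have $\xi_j\sim q_js$ and therefore $\bar f_j(\xi_j)\sim\alpha p_j(q_js)^{\alpha-1}$. Substituting into (A3) yields

$$
\sum_jw_jq_j^{1-\alpha}\,(1+o(1))\,\Delta_j(h_j(s))=0, \tag{A7}
$$

where the $o(1)$ terms may depend on $j$.

Near $0$ we can write $\Delta_j(y)=y^\alpha u_j(y)$, with $u_j$ smooth and $u_j(0)=0$. Suppose that some $u_j$ has a nonzero Taylor coefficient, and let $m\geq1$ be the smallest order at which this happens for any $j$. Then $M(y)=O(y^{\alpha+m})$. By (A5), all the $u_j$ have the same coefficient $e\ne0$ at order $m$. Dividing (A7) by $s^{\alpha+m}$ and letting $s\downarrow0$ gives

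$$
e\sum_jw_jq_j^{m+1}=0 .
$$

This contradicts Assumption 4(i). Hence $M$ is flat.

Let $\star$ be the unique maximizer of $q_j$. There is $\theta\in(0,1)$ such that $h_j(s)\le\theta h_\star(s)$ for all $j\ne\star$ and all small $s$. Solving (A7) for the term $j=\star$ gives $|\Delta_\star(y)|\le BM(\theta y)$ for all small $y$. Taking suprema and using (A5), we get $M(y)\le BM(\theta y)$. By Lemma 3, $M$ vanishes near $0$.

**Step 5: Continuation.** Let

$$
y_0=\sup\{y:\ \Delta_j=0\text{ on }[0,y]\text{ for all }j\}>0,
$$

and suppose that $y_0<\infty$. Put $s_j=F_j(y_0)^{1/\alpha}$ and $s_0=\min_js_j$. Since $F_j(y_0)=\bar F_j(y_0)\le\min(1,1/c)$, we have $0<s_j\le S$. There are two cases.

*Case 1: $s_0<S$.* Let $I=\{j:s_j=s_0\}$. For $j\in I$ we have $h_j(s_0)=\bar h_j(s_0)=y_0$. For $j\notin I$ and $s$ near $s_0$, we have $h_j(s)<y_0$, so $\bar F_j(h_j(s))=s^\alpha$ and $\bar h_j(s)=h_j(s)$. Thus $I$ is the set of maximizers of $h_j(s_0)$, and (A3) reduces to

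$$
\sum_{j\in I}w_j\big(h_j(s)-\bar h_j(s)\big)=0\qquad\text{for }s\text{ near }s_0. \tag{A8}
$$

Under Assumption 4(iii)(a), $I$ is a singleton $\{\star\}$. Then $h_\star=\bar h_\star$ near $s_0$, so $\Delta_\star$ vanishes on a right neighborhood of $y_0$. By (A5), so do all the $\Delta_j$. This contradicts the definition of $y_0$.

Under Assumption 4(iii)(b), both structures are smooth. For $j\in I$, the functions $F_j$ and $\bar F_j$ are smooth near $y_0$ and agree to its left. So $\Delta_j^0$ is flat, and (A5) shows that $M$ is flat. The two functions also have the same derivative $f_j(y_0)>0$ at $y_0$. Identity (A6) applies near $s_0$ for $j\in I$, and (A8) becomes

$$
\sum_{j\in I}\frac{w_jp_j}{f_j(y_0)}\,(1+o(1))\,\Delta^0_j\big(h_j(s)-y_0\big)=0\qquad\text{as }s\downarrow s_0 .
$$

Let $\star$ be the unique maximizer of $\dot h_j(s_0)$ over $I$. For some $\theta\in(0,1)$, all other $j\in I$ satisfy

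$$
0\le h_j(s)-y_0\le\theta\,(h_\star(s)-y_0)
$$

when $s-s_0>0$ is small. As in Step 4, $M(y)\le BM(\theta y)$ for small $y$. Lemma 3 shows that $M$ vanishes near $0$, which again contradicts the definition of $y_0$.

*Case 2: $s_0=S$.* Now $F_j(y_0)=\bar F_j(y_0)=\min(1,1/c)$ for every $j$.

If $c=1$, both functions equal $1$ beyond $y_0$. This contradicts $y_0<\infty$.

If $c<1$, then $\bar F_j(y_0)=1$ is less than the total mass $1/c$. So $\bar F_j$, and with it $F_j$, is strictly increasing on $[0,y_0]$. Since $F_j(y_0)=1$, we get $L_j=y_0$ for every $j$. This contradicts Assumption 4(ii).

If $c>1$, then $S<1$ and $h_j(S)=y_0$ for every $j$. This contradicts (iii)(a). Under (iii)(b), note that $\bar F_j$ is constant beyond $y_0$. Therefore

$$
\Delta_j^0(y)=-\frac{f_j(y_0)}{p_j}\,y+O(y^2),\qquad\frac{f_j(y_0)}{p_j}=\frac{\alpha S^{\alpha-1}q_j^\alpha}{\dot h_j(S)} .
$$

Here $M(y)=O(y)$, so by (A5) the linear coefficient is the same for every $j$. This contradicts the last condition in (iii)(b).

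**Step 6: Conclusion.** We have shown that $y_0=\infty$. Letting $y\to\infty$ gives $c=1$, and so $\tilde\mu_j=\mu_j*\delta_d$.

By Lemma 1, the characteristic function of $\mu_1$ is nonzero on a dense set. Equation (1) at $x_1$ then gives $\nu=\tilde\nu*\delta_d$. For any $x\in\mathcal X$, (1) now reads $(\mu_x*\delta_d-\tilde\mu_x)*\tilde\nu=0$, and Lemma 1 gives $\tilde\mu_x=\mu_x*\delta_d$. Thus $x'\tilde\beta=x'\beta+d$ for all $x\in\mathcal X$. Since $\mathcal X$ spans $\mathbb R^K$, we have $\tilde\beta=\beta+de_1$. ∎

### Proof of Theorem 1

Label the points so that $x_2=(1-\lambda)x_1+\lambda x_3$ with $\lambda\in(0,1)$, and take $w=(1-\lambda,-1,\lambda)$. Let $\kappa\ne0$ be the $k$-th coordinate of $x_3-x_1$. Then

$$
h_3-h_1=\kappa\,(b_k-b_k(0)),\qquad h_2=(1-\lambda)h_1+\lambda h_3 .
$$

Since $\dot b_k(0)\neq0$, we have $q_1\ne q_3$. For $p>0$ with $p\ne1$, the function $q\mapsto q^p$ is strictly convex or strictly concave. This gives (2) and Assumption 4(i).

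By strict monotonicity, $h_3(s)-h_1(s)$ is nonzero on $(0,1)$ and does not tend to zero as $s\uparrow1$. This gives (iii)(a) and (ii). Theorem 2 applies. ∎

### Proof of Theorem 3

**Part (a).** Choose a minimal linearly dependent subset $x_1,\dots,x_J$ of $\mathcal X$. Then $x_1,\dots,x_{J-1}$ are linearly independent and $x_J=\sum_{j<J}c_jx_j$, with every $c_j\ne0$ and $J\geq3$. The perturbed coefficient function belongs to $\mathcal B_\alpha^\infty$, and its spreads are

$$
h_j^\circ(s)=h_j(s)+s\,x_j'\gamma+\eta s^2,\qquad q_j^\circ=x_j'(\dot b(0)+\gamma).
$$

We verify Assumption 4 with (iii)(b).

Fix $m\ge2$ and consider the polynomial $g\mapsto\sum_jw_j(x_j'g)^m$. In the free coordinates $t_j=x_j'g$, $j<J$, its coefficient on $t_1^{m-1}t_2$ is $mw_Jc_1^{m-1}c_2\ne0$. Its zero set is therefore null. So for almost every $\gamma$, $\sum_jw_j(q_j^\circ)^m\ne0$ for all $m\ge2$.

For $i\ne j$, the function $H_{ij}(s)=(h_i(s)-h_j(s))/s$ is smooth on $[0,1)$, and

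$$
h_i^\circ(s)-h_j^\circ(s)=s\big(H_{ij}(s)+(x_i-x_j)'\gamma\big).
$$

By Sard's theorem, for almost every $\gamma$ the number $-(x_i-x_j)'\gamma$ is a regular value of $H_{ij}$ on $(0,1)$. For almost every $\gamma$ it also differs from $H_{ij}(0)$, and from $H_{ij}(1-)$ if that limit exists. Fix $\gamma$ with all these properties for all pairs $i\neq j$.

Then the $q_j^\circ$ are distinct, which completes (i), and (ii) holds. Whenever two spreads are tied at some $s\in(0,1)$, their derivatives differ. This is the first condition in (iii)(b).

It also follows that the points $s$ at which all the spreads are tied are isolated, hence countable. They do not depend on $\eta$. At each of them, the vector $(\dot h_j^\circ(s))_j$ is proportional to $((q_j^\circ)^\alpha)_j$ for at most one $\eta$. Otherwise, subtracting would make a nonzero constant vector proportional to a vector with distinct entries. Excluding countably many $\eta$ gives the last condition in (iii)(b), and Theorem 2 applies.

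**Part (b).** Choose $\epsilon>0$ such that $2\epsilon$ is less than the length of the support of every $\mu_x$. Let $\omega$ have a $C^\infty$ density that is positive exactly on $(\epsilon,2\epsilon)$. Put $\nu=\frac12\delta_0+\frac12\omega$ and $\tilde\mu_x=\mu_x*\nu$.

Each $\tilde\mu_x$ is atomless and has an interval as its support. Near the lower endpoint, its distribution function is half that of $\mu_x$. The $K$ points of $\mathcal X$ form a basis, so there is a unique $\tilde\beta$ for which $x'\tilde\beta$ is the quantile function of $\tilde\mu_x$ for each $x\in\mathcal X$. It satisfies $\tilde b(s)=b(2^{1/\alpha}s)$ near $0$, and hence $\tilde\beta\in\mathcal B_\alpha$. The structure $(\tilde\beta,\delta_0)$ is observationally equivalent to $(\beta,\nu)$ and is not a shift of it.

If $\beta\in\mathcal B_\alpha^\infty$ and every $\mu_x$ is unbounded above, then $\tilde\mu_x$ has a smooth positive density on the interior of its support. In that case $\tilde\beta\in\mathcal B_\alpha^\infty$. ∎

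### Proof of Theorem 4

By symmetry, assume that $\tilde\nu=\nu*\omega$ for a probability measure $\omega$. The characteristic function of $\nu$ has no zeros, so (1) gives $\mu_x=\tilde\mu_x*\omega$ for all $x$.

Let $V$ be uniform and let $R\sim\omega$ be independent of $V$. With the three points labelled as in the proof of Theorem 1, put

$$
W_j=x_j'\beta(V),\qquad Z_j=x_j'\tilde\beta(V)+R,\qquad j=1,2,3 .
$$

Both $W_j$ and $Z_j$ have law $\mu_{x_j}$, which has a finite second moment. Moreover,

$$
W_2=(1-\lambda)W_1+\lambda W_3,\qquad Z_2=(1-\lambda)Z_1+\lambda Z_3 .
$$

Equating the variances of $W_2$ and $Z_2$ gives $\operatorname{Cov}(W_1,W_3)=\operatorname{Cov}(Z_1,Z_3)$.

Hoeffding's identity (Lehmann 1966, Lemma 2) states that the covariance of a square-integrable pair is the integral of its joint distribution function minus the product of the marginal ones. Therefore

$$
\iint\big(F_{W_1W_3}-F_{Z_1Z_3}\big)=0 .
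$$

The pair $(W_1,W_3)$ is comonotone, so $F_{W_1W_3}$ is the minimum of the two marginal distribution functions. The integrand is thus nonnegative, and the two pairs have the same law.

Now $W_3-W_1=\kappa\beta_k(V)$ is strictly monotone in $V$, so $W_1=g(W_3-W_1)$ for a Borel function $g$. Consequently, almost surely,

$$
x_1'\tilde\beta(V)+R=Z_1=g(Z_3-Z_1)=g(\kappa\tilde\beta_k(V)).
$$

So $R$ is a function of $V$ and is also independent of $V$. It therefore equals a constant $d$. Hence $\tilde\nu=\nu*\delta_d$ and $\mu_x=\tilde\mu_x*\delta_d$ for all $x$, and $\beta=\tilde\beta+de_1$ almost everywhere. ∎

### Proof of Corollary 1

The theorems identify the two error laws, with characteristic functions $\phi_{U_Y}$ and $\phi_{U_T}$. Let $\sigma$ be the difference between two candidate laws of $(Y^*,T^*)$ given $X=x$, and let $\phi_\sigma$ be its Fourier transform. By Assumption 1, for almost every $x$,

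$$
\phi_\sigma(s,t)\,\phi_{U_Y}(s)\,\phi_{U_T}(t)=0\qquad\text{for all }s,t .
$$

For an equation covered by Theorem 4, the error characteristic function has no zeros. For one covered by Theorem 1 or 2, it has no zeros near the origin, and the corresponding coordinate is bounded below under both candidates. Lemma 1(b) gives $\sigma=0$. ∎

## Appendix B. Proof of Theorem 5

Let $\phi_x$ be the characteristic function of $(Y,T)$ given $X=x$. By the strong law, Fubini's theorem and dominated convergence, $\hat\phi_x\to\phi_x$ almost surely in $L^1([-1,1]^2)$, and in $L^1([-1,1])$ along each axis. The cell means and frequencies also converge. We work on this event.

**First step.** We have $|\psi_x|\le1$, and $\Theta_Y$ is bounded in $L^1$. The criterion therefore converges to its population version uniformly on $\Theta_Y$. The limit is continuous, because

$$
|\psi_x(s;\beta)-\psi_x(s;\tilde\beta)|\le|s|\,|x|\,\|\beta-\tilde\beta\|_1 ,
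$$

and it vanishes at $\beta_Y$.

Suppose that it vanishes at $\tilde\beta$. Cancelling $\phi_{U_Y}$ near the origin and applying Lemma 1 gives $\mu_x*\tilde\mu_z=\tilde\mu_x*\mu_z$ for all $x,z$. For fixed $z$, this says that $(\beta_Y,\tilde\mu_z)$ and $(\tilde\beta,\mu_z)$ are observationally equivalent. Since $\beta_Y$ is identified for every error law, $\tilde\beta=\beta_Y+de_1$. The mean term forces $d=0$.

The limit thus has a unique zero on a compact set, and so $\hat\beta_Y\to\beta_Y$. The same argument applies to $\hat\beta_T$.

**Second step.** Define $\chi_x$ like $\hat\chi_x$, but with the true coefficients. Copulas have uniform margins, so on $[-1,1]^2$ and for every copula $D$,

$$
|\hat\chi_x-\chi_x|\le|x|\big(\|\hat\beta_Y-\beta_Y\|_1+\|\hat\beta_T-\beta_T\|_1\big).
$$

The criterion therefore converges, uniformly in $D$, to

$$
\int_{[-1,1]^2}\big|\phi_x(s,0)\phi_x(0,t)\big|^2\,\big|\chi_x(s,t;C_x)-\chi_x(s,t;D)\big|^2ds\,dt .
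$$

The set of copulas is compact in the uniform norm. The limit is continuous in $D$, because the integrand defining $\chi_x$ is bounded and continuous on $(0,1)^2$.

If the limit vanishes at $D$, the two characteristic functions agree near the origin. By Lemma 1(b), the two joint laws agree. Their margins are continuous, so $D=C_x$. Hence $\hat C_x\to C_x$ uniformly.

**Third step.** The estimated law in each cell converges weakly to the true one, and so does the mixture. The limit has continuous margins, so $\hat C\to C$ uniformly. Transition probabilities and $\rho_S$ are continuous functionals of $C$ in the uniform norm. ∎

## Appendix C. Supporting Lemmas

**Lemma 1.** *(a) A finite complex measure on a half-line $[a,\infty)$ is zero if its Fourier transform vanishes on a nonempty open interval.*

*(b) Let $\sigma$ be a finite signed measure on $\mathbb R^2$ whose Fourier transform vanishes on a product $I_1\times I_2$ of nonempty open intervals. Suppose that, for each $\ell$, either $I_\ell=\mathbb R$ or the $\ell$-th coordinate is bounded below on the support of $\sigma$. Then $\sigma=0$.*

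*Proof.* (a) The function $z\mapsto\int e^{\mathrm iz(y-a)}d\sigma(y)$ is holomorphic in the upper half-plane and continuous up to the real line, where it vanishes on an interval. By Schwarz reflection and the identity theorem, it vanishes identically.

(b) Fix $t\in I_2$. If $I_1\neq\mathbb R$, apply (a) to the measure $A\mapsto\int_{A\times\mathbb R}e^{\mathrm itv}d\sigma(y,v)$. This shows that the transform of $\sigma$ vanishes on $\mathbb R\times I_2$. Now repeat the argument in the second coordinate. ∎

**Lemma 2.** *Let $\alpha>0$.*

*(a) If $u$ is continuous and $y^\alpha*u=0$ on $[0,\varepsilon]$, then $u=0$ there.*

*(b) If $g$ is $C^\infty$ on $[0,\varepsilon]$ and $g(0)=1$, then $y^\alpha g(y)=y^\alpha+y^\alpha*r$ on $[0,\varepsilon]$ for some continuous $r$.*

*Proof.* Put $\pi_a(y)=y^{a-1}/\Gamma(a)$ for $a>0$. Then $\pi_a*\pi_{a'}=\pi_{a+a'}$, and convolution with $\pi_n$ is $n$-fold integration when $n$ is an integer. If $\pi_a*u=0$, convolving with $\pi_{n-a}$ for an integer $n>a$ and differentiating $n$ times gives $u=0$. Taking $a=\alpha+1$ proves (a).

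For (b), write $H(y)=y^\alpha(g(y)-1)/\Gamma(\alpha+1)=y^{\alpha+1}\zeta(y)$, with $\zeta$ smooth. For an integer $n>\alpha$,

$$
(\pi_{n-\alpha}*H)(y)=\frac{y^{n+1}}{\Gamma(n-\alpha)}\int_0^1(1-t)^{n-\alpha-1}t^{\alpha+1}\zeta(yt)\,dt .
$$

This function is smooth, and its derivatives of order at most $n$ vanish at $0$. It therefore equals $\pi_{n+1}*r$, where $r$ is its derivative of order $n+1$. Cancelling $\pi_{n-\alpha}$ as above gives $H=\pi_{\alpha+1}*r$, which is the claim. ∎

**Lemma 3.** *Let $M\ge0$ be flat at $0$. If $M(y)\le BM(\theta y)$ on $(0,\varepsilon]$ for some $B<\infty$ and $\theta\in(0,1)$, then $M=0$ on $(0,\varepsilon]$.*

*Proof.* Choose $N$ with $B\theta^N<1$. For fixed $y\in(0,\varepsilon]$, iterating the inequality gives

$$
M(y)\le B^nM(\theta^ny)=O\big((B\theta^N)^n\big)\longrightarrow0\qquad\text{as }n\to\infty .
$$

Hence $M(y)=0$. ∎
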